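\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{mythm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{CO}{Critical Observation}
\newtheorem{Obs}{Observation}
\newtheorem{Rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On Large Deviations of Recurrence Times and Rates for Entropy: A Counterexample and a Sharp Polynomial Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain and Bansal proved exponential deviation bounds for the recurrence times of exponentially $\phi$-mixing sources that have exponential rates for entropy. They asked whether, conversely, such bounds force exponential rates for entropy. We show that they do not, and we determine the rate that they do force.

For every stationary source on a finite alphabet $\A$, an exponent $a$ for the event $\{R_n>2^{sn}\}$ gives the bound $n^{-a/s+o(1)}$ for the event $\{-\log\mu(X_1^n)>tn\}$, for all $t>s>0$. This polynomial bound is optimal. Given a non-uniform, strictly positive distribution $P$ on $\A$, we construct a $\beta$-mixing source whose recurrence times obey the same full large deviation principle as those of the i.i.d.\ source $P$, with the same rate function $I$. For this source the second event has probability $n^{-I(t)/t+o(1)}$ for every $t$ strictly between $H(P)$ and $\log|\A|$.

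We also find how much $\beta$-mixing restores the converse. For sources of positive entropy every polynomial rate is enough, and no subpolynomial rate is.
\end{abstract}

\section{Introduction}\label{intro}
\subsection{Recurrence Times and Exponential Rates for Entropy}
The entropy rate $H$ of a stationary ergodic source with finite alphabet is the limit of two different quantities. One is the normalized information $-\frac1n\log\mu(X_1^n)$, by the Shannon-McMillan-Breiman theorem~\cite{Shields}. The other is $\frac1n\log R_n$, where $R_n$ is the recurrence time of the block $X_1^n$, by the work of Wyner and Ziv~\cite{WZ} and Ornstein and Weiss~\cite{OW}. Kontoyiannis~\cite{Kon} showed that, under mixing conditions, the two are close enough to share a central limit theorem and a law of the iterated logarithm.

Large deviations have also been transferred from the information to the recurrence time. For Gibbsian sources this was done by Collet, Galves and Schmitt~\cite{CGS}, Chazottes and Ugalde~\cite{CU}, and Abadi, Amorim, Chazottes and Gallo~\cite{AACG}. Jain and Bansal~\cite{JB} considered exponentially $\phi$-mixing sources with \emph{exponential rates for entropy}, which means that deviations of the normalized information are exponentially unlikely. They proved that deviations of $\frac1n\log R_n$ are then exponentially unlikely as well. Coutinho, Rousseau and Saussol~\cite{CRS} gave a version for returns to balls. Cuneo and Raqu\'epas~\cite{CR} obtained the full large deviation principle (LDP) for sources satisfying decoupling conditions, and expressed its rate function through that of the information.

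\subsection{The Converse Problem}
In the conclusion of~\cite{JB}, Jain and Bansal ask whether the large deviation property for recurrence times implies exponential rates for entropy. The question has an operational meaning. Recurrence times can be read off a sample, and the upper tail of the information governs the error probability of fixed rate source codes. A positive answer would let the first certify a positive error exponent for the second.

Under the assumptions of~\cite{AACG} and~\cite{CR} the two upper tails have the same exponent. Ergodic sources with irregular information are known; for instance, Wu, Li, Xu and Han~\cite{Wu} construct one whose R\'enyi entropy rates do not converge to $H$. A counterexample to the converse must, in addition, have well behaved recurrence times at all large block lengths. To our knowledge no such source has been given.

We answer the question in the negative. For every stationary source, an exponential bound on the upper tail of the recurrence time gives a \emph{polynomial} bound on the upper tail of the information (Theorem~\ref{general}). Our main result, Theorem~\ref{sharp}, shows that this bound is attained, with its exact exponent, by a source whose recurrence times have the same LDP as a prescribed non-uniform i.i.d.\ source of full support. Theorem~\ref{mixing} shows that, for positive entropy, a polynomial $\beta$-mixing rate makes the converse true and that no slower rate does.

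Several ingredients come from earlier work. Theorem~\ref{general} is a quantitative use of the coding argument of~\cite{WZ,OW}, in the form of the Fixed Shift Lempel-Ziv (FSLZ) algorithm of Jacob and Bansal~\cite{Jacob}. The positive half of Theorem~\ref{mixing} adapts the usual argument for waiting times of weak Bernoulli processes~\cite{Shields}. Short recurrences are bounded by conditioning on the past, as in~\cite{Kon}. Our sources use a cipher of the classical autokey type~\cite{Shannon}. Slowly changing random tables were used by D\k{e}bowski~\cite{Debowski} to build mixing processes with large mutual information between blocks.

Section~\ref{motivation} explains the idea of the construction. Section~\ref{prelim} collects definitions and known facts, and Section~\ref{main} states the theorems. The general bounds are proved in Section~\ref{upper}. Section~\ref{construction} constructs a class of sources, Section~\ref{ldp} proves the LDP for their recurrence times, and Section~\ref{lower} bounds the tail of their information from below. Section~\ref{conclusion} concludes.

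\section{Motivation}\label{motivation}
This section is informal and is not used in the proofs.

Let $Y$ be a biased coin of entropy $H<1$. Choose a key $K\in\{0,1\}^N$ uniformly at random, and put
$$X_i=Y_i+K_{i\bmod N}\pmod 2 .$$
Any $N$ consecutive letters of $X$ are uniformly distributed, so $X_1^N$ carries $N$ bits of information. However, $X$ repeats whenever $Y$ repeats at a lag divisible by $N$, so $\log R_N$ is only about $HN+\log N$. The key adds information but hardly delays recurrence, provided that it is kept for longer than the recurrence time.

This source is not ergodic and has only one scale. We therefore let keys of all sizes appear rarely and persist for a long time.

To reach the optimal exponent, the key must be indexed by the recent \emph{output} as well as by time. Suppose that the output is confined to about $2^{tm}$ words of length $m$, and that the last $m$ letters select the entry of the key. Few entries are reused in fewer than $n\approx2^{tm}$ steps, so blocks up to that length carry $t$ bits per letter. For a fixed key, on the other hand, only the first $m$ letters of a block carry $t$ bits each, and the rest behave as in the original source. For recurrence times this looks like a deviation to level $t$ over $m$ letters. The i.i.d.\ source makes such a deviation anyway, with probability $2^{-mI(t)}$. We can therefore afford to run the cipher for a fraction $2^{-mI(t)}\approx n^{-I(t)/t}$ of the time.

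\section{Recurrence Time Statistics}\label{prelim}
Let $X=\{X_i\}_{i\in\mathbb Z}$ be a stationary source with law $\mu$ on a finite alphabet $\A$ of size $q\geq2$. Logarithms are to base $2$. Define
$$R_n=\min\{d\geq1: X_1^n=X_{1-d}^{n-d}\},\qquad \imath_n=-\log\mu(X_1^n).$$
The least error probability of a block code of rate $t$ is
$$e_n(t)=\min\{\mu(X_1^n\notin S): S\subset\A^n,\ |S|\leq2^{tn}\}.$$

\begin{Obs}\label{code}
At most $2^{tn}$ words have probability at least $2^{-tn}$. The other words in a set of size at most $2^{sn}$ have total probability at most $2^{-(t-s)n}$. Hence, for $0<s<t$,
$$e_n(t)\leq\mu(\imath_n>tn)\leq e_n(s)+2^{-(t-s)n}.$$
\end{Obs}

\begin{Obs}\label{kac}
Kac's lemma~\cite{Shields} gives $\E[R_n;X_1^n=u]\leq1$ for every $u\in\A^n$. Hence $\E R_n\leq q^n$, and $\mu(X_1^n=u,\,R_n>w)\leq1/w$ for every $w>0$.
\end{Obs}

\noindent{\bf Definition.} An ergodic source of entropy rate $H$ has \emph{exponential rates for entropy} if for each $\epsilon>0$ there is $c>0$ such that $\mu(|\imath_n/n-H|>\epsilon)\leq2^{-cn}$ for all large $n$. It has \emph{exponential rates for recurrence} if the same holds with $\log R_n$ in place of $\imath_n$. The second notion is the large deviation property of~\cite{JB}. The $\beta$-mixing coefficients are defined in the appendix.

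Throughout, $P$ denotes a non-uniform, strictly positive distribution on $\A$, with entropy $H(P)$. For a word $y$, $P(y)$ is the product of the probabilities of its letters. Put
\begin{equation}\label{rate}
\Lambda(\lambda)=\log\sum_{x\in\A}P(x)^{1-\lambda},\qquad
I(s)=\begin{cases}\sup_{\lambda\geq-1}\,[\lambda s-\Lambda(\lambda)],&s>0,\\ -\log\max_xP(x),&s=0.\end{cases}
\end{equation}
The function $I$ has compact level sets and vanishes only at $H(P)$. On $[H(P),\log q]$ it is the Cram\'er rate function of $-\log P(X_1)$ under $P$, and it is finite, continuous and increasing there.

We say that a source \emph{has the recurrence LDP of $P$} if, for all relatively open $O$ and closed $C$ in $[0,\infty)$,
$$\liminf_{n\to\infty}\frac1n\log\mu\Big(\frac{\log R_n}n\in O\Big)\geq-\inf_OI,\qquad
\limsup_{n\to\infty}\frac1n\log\mu\Big(\frac{\log R_n}n\in C\Big)\leq-\inf_CI .$$
By the Ornstein-Weiss theorem, an ergodic source with this property has entropy rate $H(P)$. It therefore has exponential rates for recurrence.

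\begin{mythm}\label{CRthm}
\textit{(Cuneo and Raqu\'epas~\cite[Theorem C and Section 2.1]{CR})} The i.i.d.\ source with marginal $P$ has the recurrence LDP of $P$.
\end{mythm}

In~\cite{CR} recurrence is measured forward in time, which gives the same law by reversal. The rate function at $s>0$ is written there as $\inf_{r\geq s}[r-s+\Lambda^*(r)]$, where $\Lambda^*$ is the Legendre transform of $\Lambda$. This agrees with (\ref{rate}): both expressions equal $\Lambda^*(s)$ for $s\geq\Lambda'(-1)$ and $-s-\Lambda(-1)$ otherwise.

\section{Main Theorems}\label{main}
\begin{mythm}\label{general}
\textit{(Polynomial Converse)} Let $X$ be a stationary source on $\A$, and let $0<s<t$.
\begin{enumerate}
\item[(i)] For all $n$, $\mu(\imath_n<sn)\leq\mu(R_n\leq2^{tn})+2^{-(t-s)n}$.
\item[(ii)] There is $C=C(q,s,t)$ such that, for $m\geq C$ and $n\geq C2^{sm}$,
$$\mu(\imath_n>tn)\leq C\,\mu(R_m>2^{sm})+2^{-(t-s)n/2}.$$
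In particular, if $\mu(R_m>2^{sm})\leq2^{-am+o(m)}$ with $0\leq a<\infty$, then $\mu(\imath_n>tn)\leq n^{-a/s+o(1)}$.
\end{enumerate}
\end{mythm}

Thus exponential rates for recurrence make the lower tail of the information exponentially small and its upper tail polynomially small. The second conclusion cannot be improved.

\begin{mythm}\label{sharp}
\textit{(Sharpness)} For every non-uniform, strictly positive $P$ there is a stationary $\beta$-mixing, hence ergodic, source on $\A$ that has the recurrence LDP of $P$ and satisfies
\begin{equation}\label{exact}
\lim_{n\to\infty}\frac{\log\mu(\imath_n>tn)}{\log n}=\lim_{n\to\infty}\frac{\log e_n(t)}{\log n}=-\frac{I(t)}t
\qquad\text{for all }t\in(H(P),\log q).
\end{equation}
This source has exponential rates for recurrence but not for entropy.
\end{mythm}

\begin{mythm}\label{mixing}
\textit{(Mixing Threshold)}
\begin{enumerate}
\item[(i)] Let $X$ be a stationary source on $\A$ with positive entropy and with $\beta(d)=O(d^{-c})$ for some $c>0$. If $X$ has exponential rates for recurrence, then it has exponential rates for entropy.
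\item[(ii)] Let $\gamma:\mathbb N\to(0,1]$ satisfy $\log\gamma(d)/\log d\to0$. For every non-uniform, strictly positive $P$ there is a stationary $\beta$-mixing source on $\A$ with $\beta(d)=O(\gamma(d))$ that has the recurrence LDP of $P$ and satisfies $\mu(\imath_n>tn)\geq e_n(t)\geq2^{-o(n)}$ for all $0<t<\log q$.
\end{enumerate}
\end{mythm}

For the sources treated in~\cite{AACG,CR}, the positive moments of $R_n$ and of $1/\mu(X_1^n)$ grow at the same exponential rate. For $\beta$-mixing sources this can fail at every order in $(0,1)$.

\begin{cor}\label{moments}
For the sources of Theorems~\ref{sharp} and~\ref{mixing}(ii), and for $0<\lambda<1$,
$$\lim_{n\to\infty}\frac1n\log\E R_n^\lambda=\Lambda(\lambda)<\lambda\log q=\lim_{n\to\infty}\frac1n\log\sum_{u\in\A^n}\mu(u)^{1-\lambda}.$$
\end{cor}

\begin{Rem}
Let $Q\propto P^{1-\lambda}$, where $\Lambda'(\lambda)=t$. Then $I(t)=D(Q\|P)$ and $t=H(Q)+D(Q\|P)$. So $I(t)/t<1$, and the probabilities in (\ref{exact}) are not even summable.
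\end{Rem}

\begin{Rem}
Every source satisfies $\mu(\imath_n>tn)\leq2^{-(t-\log q)n}$, so (\ref{exact}) cannot extend to $t>\log q$. This bound and Theorem~\ref{general}(i) also show that the converse is true when $H=\log q$. This is why $P$ must be non-uniform.
\end{Rem}

\section{Proofs of the General Bounds}\label{upper}
\textit{Proof of Theorem~\ref{general}:}
(i) At most $2^{sn}$ words have probability greater than $2^{-sn}$. Apply Observation~\ref{kac} to each of them with $w=2^{tn}$.

(ii) Put $w=\lfloor2^{sm}\rfloor$ and $\eta=(t-s)/(6\log q)$. Choose $C\geq1/\eta$ so large that $n\geq C2^{sm}$ implies $w+m\leq\eta n$.

Describe $X_1^n$ by the FSLZ algorithm, as follows. The first $w$ letters are left uncoded. The rest are cut into blocks of length $m$, and a remainder of fewer than $m$ letters is left uncoded. A block that also occurs at a lag at most $w$ is replaced by the least such lag. Any other block is flagged and left uncoded.

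The expected number of flagged blocks is at most $(n/m)\mu(R_m>w)$. By Markov's inequality, there are more than $\eta n/m$ of them with probability at most $\mu(R_m>w)/\eta$. A word with at most $\eta n/m$ flagged blocks is determined by its lags and flags and by at most $2\eta n$ uncoded letters. Since $1/m\leq\eta$, the number of such words is at most
$$(w+1)^{n/m}q^{2\eta n}\leq2^{(s+3\eta\log q)n}=2^{(s+t)n/2}.$$
Hence $e_n(\frac{s+t}2)\leq C\mu(R_m>2^{sm})$, and Observation~\ref{code} gives the inequality. For the last claim take $m=\lfloor s^{-1}\log(n/C)\rfloor$. \hfill$\square$

\medskip
\textit{Proof of Theorem~\ref{mixing}(i):}
The lower tail of $\imath_n$ is covered by Theorem~\ref{general}(i). For the upper tail, let $0<\epsilon<H$ and $w_\pm=2^{(H\pm\epsilon)n}$. Consider the event that $\imath_n>(H+2\epsilon)n$ and that $X_1^n=X_{1-d}^{n-d}$ for some $d\in[w_-,w_+]$. It depends only on $X_1^n$ and on the letters up to time $n-\lceil w_-\rceil$. If these two parts were independent, its probability would be at most $w_+2^{-(H+2\epsilon)n}=2^{-\epsilon n}$. Therefore, for large $n$,
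$$\mu(\imath_n>(H+2\epsilon)n)\leq\mu(R_n\notin[w_-,w_+])+2^{-\epsilon n}+\beta(\lceil w_-\rceil-n+1).$$
All three terms are exponentially small. \hfill$\square$

\section{A Class of Sources}\label{construction}
Fix $P$, and call two of the letters $0$ and $1$.

\subsection{The Cipher}
For each integer $j\geq1$, called a \emph{level}, choose integers $\ell_j,r_j$ and a set $B_j$ with
\begin{equation}\label{par1}
1\leq\ell_j\leq\lceil j^{1/4}\rceil,\qquad0\leq r_j\leq j,\qquad B_j\subset\A^{\ell_j},\qquad|B_j|\geq2 .
\end{equation}
Identify $B_j$ with a cyclic group. Put $N_j=j^2$ and $L_j=N_j\ell_j$. We omit the index $j$ when the level is fixed.

An \emph{address} is an element of $\mathbb Z_4\times\{1,\dots,N\}\times B^r$. A \emph{key} is a function $K$ from the addresses to $B$, and $\mathcal K_j$ is the set of keys of level $j$. A word whose length is a multiple of $L$ is enciphered with the key $K$ as follows.
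\begin{enumerate}
\item \emph{Partitioning:} Cut the word into \emph{cells} of $\ell$ letters, and group the cells into \emph{frames} of $N$ cells.
\item \emph{Copying:} Leave unchanged every cell that is not in $B$.
\item \emph{Enciphering:} Let $y_1,y_2,\dots$ be those cells of frame number $f$ that are in $B$, in order. Replace them by
\begin{equation}\label{cipher}
z_i=y_i+K(f\bmod4,\ i,\ z_{i-r}^{i-1}),
\end{equation}
where $z_i$ is the zero of $B$ for $i\leq0$.
\end{enumerate}

\begin{CO}\label{co}
Let the input letters be i.i.d.\ with law $P$.
\begin{enumerate}
\item[(i)] For a fixed key the output frames are independent, and their laws have period $4$. Given the earlier output cells, the law of the next cell is obtained from $P$ by permuting $B$.
\item[(ii)] If the key is uniform and independent of the input, then the cells in any four consecutive output frames are i.i.d. Their law $\bar P$ equals $P$ outside $B$ and equals $P(B)/|B|$ on $B$.
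\end{enumerate}
\end{CO}
Part (i) is immediate from (\ref{cipher}). For (ii), the tables $K(f,i,\cdot)$ are independent and uniform, and four consecutive frames consult each table at most once.

The effect of the cipher on recurrence times will be measured by
\begin{equation}\label{rho}
\rho_j=\max_{0\leq\lambda\leq1}\frac{|B_j|^\lambda}{\sum_{y\in B_j}P(y)^{1-\lambda}}\ \geq1 .
\end{equation}

\subsection{The Source}
Put $b_j=1+\lceil\log|\mathcal K_j|\rceil$, so that $b_j\geq j^2$. Choose integers $2\leq M_1<M_2<\cdots$ and positive numbers $p_j$ such that
\begin{equation}\label{par2}
M_j/b_j\to\infty,\qquad p_j\leq2^{-j}\rho_j^{-r_j},\qquad\log(1/p_j)=o(j^2).
\end{equation}
Fix an injection $c_j:\mathcal K_j\times\{\text{on},\text{off}\}\to\{01,10\}^{b_j}$. The \emph{headers} of level $j$ are the words $0^{M_j}1c$, with $c$ in the image of $c_j$. A header thus specifies a level, a key and a \emph{switch}, which is on or off. No header is a prefix of another, and all headers of one level have the same probability under $P$.

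Let $\pi_j$ be the total probability under $P$ of the headers of level $j$ with the switch on. Let $T_j$ be the least multiple of $4L_j$ with $T_j\pi_j\geq p_j$. Since $\log(1/\pi_j)=M_j\log(1/P(0))+O(b_j)$, conditions (\ref{par2}) give
\begin{equation}\label{length}
T_j\pi_j\sim p_j,\qquad\log T_j\sim M_j\log(1/P(0)),\qquad(\log T_j)/j^2\to\infty .
\end{equation}

A \emph{cycle} is a random word produced as follows. Draw i.i.d.\ letters from $P$ until the word drawn either is a header or is not a prefix of any header. In the second case, stop. In the first case, append a \emph{body} of $T_j$ further i.i.d.\ letters, where $j$ is the level of the header. If the switch is on, the body is enciphered with the key of the header.

Let $\xi$ be the length of a cycle. The part before the body has a length with an exponential tail, because $b_j=O(M_j)$. Together with (\ref{length}) this gives $\E\xi<\infty$. The words $1$ and $01$ are cycles, so $\xi$ takes the values $1$ and $2$ with positive probability.

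The source $X$ is the stationary concatenation of independent cycles. That is, the cycle containing the origin is chosen with a bias proportional to its length, the origin is uniform within it, and all other cycles are independent and unbiased. We also write $\mu$ for probabilities of events that involve the cycle boundaries.

The \emph{state} $\sigma_i$ is the part of the current cycle written up to time $i$. It is empty if a cycle ends at $i$. The state $\sigma_{i+1}$ is determined by $\sigma_i$ and $X_{i+1}$. Given all letters and states up to time $i$, the law of the future depends only on $\sigma_i$. Moreover,
\begin{equation}\label{stationary}
\mu(\sigma_0=\sigma)=\frac{\Pr(\sigma\text{ is a proper prefix of a cycle})}{\E\xi}.
\end{equation}
A state is \emph{in a body} if it begins with a complete header. Its \emph{position}, in $\{0,\dots,T_j-1\}$, is then the number of body letters written.

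\begin{Obs}\label{body}
By (\ref{length}) and (\ref{stationary}), $\sigma_0$ is in a body of level $j$ with probability $\Theta(p_j)$. Given this event, the key, the switch, the position and the input letters of that body are independent. The first three are uniform, and the input letters are i.i.d.\ with law $P$.
\end{Obs}

\begin{lem}\label{beta}
$\beta(d)\leq2\,\E[\xi;\,\xi>d^{1/8}]+O(d^{-1/4})$. In particular $X$ is $\beta$-mixing.
\end{lem}
Lemma~\ref{beta} is proved in the appendix.

\section{Large Deviations of the Recurrence Times}\label{ldp}
\begin{prop}\label{same}
For every choice of parameters satisfying (\ref{par1}) and (\ref{par2}), the source $X$ has the recurrence LDP of $P$.
\end{prop}

In this section $m$ is the block length and is taken large. A quantity is \emph{negligible} if it is $O(2^{-Cm})$ for every $C$. Error terms may depend on the source and on the numbers $s$ and $\lambda$ below, but they are uniform in states, levels and keys.

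Write $U_i=X_{i+1}^{i+m}$, and let $\nu_\sigma$ be the law of $U_0$ given $\sigma_0=\sigma$. For a positive function $F$ on a finite set, put
$$Z_\lambda(F)=\sum_uF(u)^{1-\lambda}.$$
The functional $Z_\lambda$ is convex for $\lambda\leq0$ and for $\lambda\geq1$. It is subadditive for $0\leq\lambda\leq1$.

\subsection{Classification of States}
Define
$$\omega_m=\min\Big\{m,\ \inf_{j:\,b_j>\sqrt m}\frac{M_j}{b_j}\Big\},\qquad g_m=\frac m{\sqrt{\omega_m}},\qquad G_m=m\sqrt{\omega_m},\qquad W_m=P(0)^{-G_m/2}.$$
By (\ref{par2}), $\omega_m\to\infty$. So $g_m=o(m)$, $G_m/m\to\infty$, and $1/W_m$ is negligible. Call level $j$ \emph{small} if $b_j\leq g_m$, and \emph{large} otherwise. A small level has $j\leq\sqrt m$. A large level has $b_j>g_m\geq\sqrt m$, and hence $M_j\geq G_m$.

We use the following classes of states.
\begin{itemize}
\item A state is \emph{ordinary} if it is $0^i$ with $0\leq i<G_m-m$, or if it begins with $0^{M_j}1$ for a small level $j$.
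\item A state is \emph{deep} if it is in a body of a large level $j\leq m^2$, more than $W_m$ letters from both ends of the body.
\item A state is \emph{exceptional} if it is neither ordinary nor deep.
\item A state is \emph{regular} if it is ordinary, or if it is in a body of level $j\leq m^2$ with at least $m$ letters of the body remaining. In particular, deep states are regular.
\end{itemize}

\begin{lem}\label{states}
The following hold.
\begin{enumerate}
\item[(i)] The probability that $\sigma_0$ is exceptional is negligible.
\item[(ii)] For regular $\sigma$ we have $\max_u\nu_\sigma(u)\leq2^{-mI(0)+o(m)}$ and, for each real $\lambda$,
\begin{equation}\label{Z}
Z_\lambda(\nu_\sigma)\leq2^{m\Lambda(\lambda)+o(m)}.
\end{equation}
For $\lambda\notin(0,1)$, (\ref{Z}) also holds for every mixture of such laws.
\item[(iii)] For a fixed header of level $j\leq\sqrt m$, the states in its body give $2^{o(m)}$ different laws $\nu_\sigma$. The family $\mathcal F_0=\{\nu_\sigma:\sigma\text{ ordinary}\}$ also has $2^{o(m)}$ members.
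\end{enumerate}
\end{lem}

\textit{Proof of Lemma~\ref{states}:}
(i) We use (\ref{stationary}). The states $0^i$ with $i\geq G_m-m$ have total probability $O(P(0)^{G_m-m})$. The bodies of levels $j>m^2$ have total probability $O(2^{-m^2})$. Every other exceptional state begins with $0^{M_j}1$ for a large $j$, and lies in the header or within $W_m$ of an end of the body. These states have total probability at most
$$\sum_{j\text{ large}}P(0)^{M_j}(2b_j+2W_m+2)=O\big((G_m+W_m)P(0)^{G_m}\big),$$
because $b_j=O(M_j)$ and the $M_j$ in the sum are distinct integers, none smaller than $G_m$. All three bounds are negligible.

(ii) From an ordinary state, no body of a large level can be reached in $m$ steps. So from a regular state, every cell met in the next $m$ steps has length at most $\lceil\sqrt m\rceil$.

Read $u\in\A^m$ from left to right, starting in state $\sigma$. This identifies the headers, the keys and the cell boundaries. Decipher each enciphered cell that lies entirely in $u$, leave all other letters unchanged, and call the result $\phi(u)$. The word $u$ can be recovered from $\phi(u)$ from left to right, so $\phi$ is a permutation of $\A^m$.

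Expand $\nu_\sigma(u)$ by the chain rule. By Critical Observation~\ref{co}(i), its factors agree with those of $P(\phi(u))$, except for at most two incomplete cells. In either product, an incomplete cell contributes a factor between $(\min P)^{\lceil\sqrt m\rceil}$ and $1$. Hence
$$|\log\nu_\sigma(u)-\log P(\phi(u))|=O(\sqrt m),$$
which gives both bounds. The claim about mixtures follows from convexity.

(iii) Given the header, the law $\nu_\sigma$ of a state in the body is determined by the following data: the position modulo $4L$; the number of completed cells in $B$ in the current frame, and the last $r$ of them; the written part of the current cell; and the number of remaining body letters, truncated at $m$. For $j\leq\sqrt m$ there are at most
$$4L(N+1)\,q^{\ell(r+1)}\,m=2^{O(m^{5/8})}$$
possibilities. The small levels have at most $\sqrt m\,2^{2g_m+1}$ headers and prefixes of headers that contain the letter $1$. There are at most $G_m\leq m^{3/2}$ ordinary states of the form $0^i$. Hence $|\mathcal F_0|=2^{o(m)}$. \hfill$\square$

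\medskip
In the next two lemmas $s>0$ is fixed and $w=\lfloor2^{sm}\rfloor$. Note that $w+m<W_m$ for large $m$.

\subsection{Long Recurrence Times}
\begin{lem}\label{long}
For every $\lambda\geq0$, $\ \mu(R_m>w)\leq w^{-\lambda}2^{m\Lambda(\lambda)+o(m)}$.
\end{lem}

\textit{Proof of Lemma~\ref{long}:}
\emph{Case $\lambda\geq1$.} Let $v=\lfloor w/2\rfloor$, and let $V$ be the number of words of $\A^m$ that do not occur among $U_0,\dots,U_{v-1}$. Consider the indices $i\in[v,2v)$ at which $U_i$ has recurrence time greater than $w$. They carry distinct words, and all these words are counted by $V$. By stationarity,
\begin{equation}\label{missing}
v\,\mu(R_m>w)\leq\E V .
\end{equation}
Put $k=\lfloor v/m\rfloor$ and $S(u)=\sum_{i=0}^{k-1}\nu_{\sigma_{im}}(u)$. Since $(1-x)e^x\leq1$, successive conditioning gives
$$\E\big[e^{S(u)};\ U_{im}\neq u\text{ for all }0\leq i<k\big]\leq1 .$$
Hence $\E V\leq\E\,\#\{u:S(u)\leq m^2\}+q^me^{-m^2}$.

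By Lemma~\ref{states}(i), all $k$ states $\sigma_{im}$ are regular outside an event of negligible probability. When they are, Lemma~\ref{states}(ii) applies to the mixture $S/k$, and
$$\#\{u:S(u)\leq m^2\}\leq(m^2/k)^{\lambda-1}Z_\lambda(S/k)\leq w^{1-\lambda}2^{m\Lambda(\lambda)+o(m)}.$$
The count is always at most $q^m$, so (\ref{missing}) gives the claim.

\emph{Case $0\leq\lambda<1$.} We treat ordinary and deep $\sigma_0$ in turn. Let $F_0=\sum_{\nu\in\mathcal F_0}\nu$. By Observation~\ref{kac},
$$\mu(R_m>w,\ \sigma_0\text{ ordinary})\leq\sum_u\min\{F_0(u),1/w\}\leq w^{-\lambda}Z_\lambda(F_0).$$
Subadditivity and Lemma~\ref{states}(ii),(iii) give the required bound for this term.

Now fix a header $h$ of a level $j$ that has deep states. Let $E_h$ be the event that $\sigma_0$ is in a body with header $h$. In one body, the deep positions at which a given word $u$ starts and has recurrence time greater than $w$ are more than $w$ apart. Since $T_j>w$, there are at most $2T_j/w$ of them. By Observation~\ref{body},
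\begin{equation}\label{localkac}
\mu(U_0=u,\ R_m>w,\ \sigma_0\text{ deep}\mid E_h)\leq2/w .
\end{equation}
Let $\tau$ record the position modulo $4L$ and the number of completed cells in $B$ in the current frame. Since $j\leq m^2$, the number of values of $\tau$ is polynomial in $m$. Let $\nu_{h,\tau}$ be the law of $U_0$ given $E_h$, $\tau$ and a deep position. The left side of (\ref{localkac}) is also at most $\sum_\tau\nu_{h,\tau}(u)$. Therefore
\begin{equation}\label{deepbound}
\mu(R_m>w,\ \sigma_0\text{ deep}\mid E_h)\leq(2/w)^\lambda\sum_\tau Z_\lambda(\nu_{h,\tau}).
\end{equation}
We claim that
\begin{equation}\label{bonus}
Z_\lambda(\nu_{h,\tau})\leq\rho^r\,2^{m\Lambda(\lambda)+o(m)}.
\end{equation}
This is clear if the switch is off. If it is on, enlarge $U_0$ to the window formed by the $k\leq m/\ell+2$ cells that it meets. By subadditivity this can only increase $Z_\lambda$. Put
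$$\alpha_1=\sum_{y\in B}P(y)^{1-\lambda},\qquad\alpha_0=\sum_{y\in\A^\ell\setminus B}P(y)^{1-\lambda}.$$
Consider the law of a cell given $h$, $\tau$ and the earlier cells of the window, and sum its $(1-\lambda)$th powers.
\begin{itemize}
\item Outside $B$ this law equals $P$, so the sum outside $B$ is $\alpha_0$.
\item If at least $r$ earlier cells of the window are in $B$, the address in (\ref{cipher}) is known, so the sum over $B$ is $\alpha_1$.
\item Otherwise the sum over $B$ is at most $|B|^\lambda\leq\rho\alpha_1$, by H\"older's inequality and (\ref{rho}).
\end{itemize}
Fix which cells of the window are in $B$, say $i$ of them. Summing from the last cell to the first gives at most $\rho^r\alpha_1^i\alpha_0^{k-i}$. Summing over all such choices gives $\rho^r(\alpha_0+\alpha_1)^k=\rho^r2^{k\ell\Lambda(\lambda)}$. Since $k\ell=m+O(\sqrt m)$, this proves (\ref{bonus}).

Finally, multiply (\ref{deepbound}) by $\mu(E_h)$ and sum over $h$. By Observation~\ref{body} and (\ref{par2}), the factors $\mu(E_h)\rho^r$ add up to $O(\sum_jp_j\rho_j^{r_j})=O(1)$. \hfill$\square$

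\subsection{Short Recurrence Times}
\begin{lem}\label{short}
We have $\mu(R_m<m)\leq2^{-mI(0)+o(m)}$. For $-1\leq\lambda\leq0$,
$$\mu(m\leq R_m\leq w)\leq w^{-\lambda}2^{m\Lambda(\lambda)+o(m)}.$$
\end{lem}

\textit{Proof of Lemma~\ref{short}:}
Given the letters up to time $0$ and a lag $d<m$, exactly one value of $U_0$ satisfies $U_0=U_{-d}$. The first claim therefore follows from Lemma~\ref{states}(i),(ii).

For the second claim we use one estimate repeatedly. Let $\mathcal F$ be a family of $2^{o(m)}$ laws, each a mixture of laws $\nu_\sigma$ with $\sigma$ regular, and let $F=\sum_{\nu\in\mathcal F}\nu$. Suppose that, under some probability $\Pr$, a random set $\mathcal D\subset\A^m$ satisfies
\begin{equation}\label{hyp}
\Pr(u\in\mathcal D)\leq wF(u),\qquad\Pr(U_0=u,\ u\in\mathcal D)\leq F(u)\Pr(u\in\mathcal D)
\end{equation}
for all $u$. Then, by Lemma~\ref{states}(ii) applied to $F/|\mathcal F|$,
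\begin{equation}\label{principle}
\Pr(U_0\in\mathcal D)\leq\sum_uF(u)\min\{1,wF(u)\}\leq w^{-\lambda}Z_\lambda(F)\leq w^{-\lambda}2^{m\Lambda(\lambda)+o(m)}.
\end{equation}
Note that for $d\geq m$ the word $U_{-d}$ is known at time $0$. There are three cases.

\emph{(a) $\sigma_0$ is ordinary.} Then none of $\sigma_{-w},\dots,\sigma_{-1}$ is deep, since $w<W_m$. The probability that one of them is exceptional is negligible. Let
$$\mathcal D=\{U_{-d}:m\leq d\leq w,\ \sigma_{-d}\text{ ordinary}\}$$
if $\sigma_0$ is ordinary, and let $\mathcal D$ be empty otherwise. Then (\ref{hyp}) holds with $\Pr=\mu$ and $\mathcal F=\mathcal F_0$.

\emph{(b) $\sigma_0$ is deep, and either $j\leq\sqrt m$ or the switch is off.} Condition on the header and the position. This event is determined by $\sigma_{-w}$, so the conditioning does not change the transition laws after time $-w$. Let $\mathcal F$ consist of the laws $\nu_\sigma$ of the regular states in a body with this header. It has $2^{o(m)}$ members by Lemma~\ref{states}(iii), or a single member if the switch is off. Then (\ref{hyp}) holds for $\mathcal D=\{U_{-d}:m\leq d\leq w\}$.

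\emph{(c) $\sigma_0$ is deep, $\sqrt m<j\leq m^2$, and the switch is on.} Condition on the level, the switch and the position. The key is still uniform. Here $m<L$, and $L$ is bounded by a polynomial in $m$. We split the lags into two ranges.

First let $\mathcal D=\{U_{-d}:m+L\leq d\leq w\}$. No frame meets both $U_0$ and one of these words. So, given also the key, $\mathcal D$ is independent of $U_0$ by Critical Observation~\ref{co}(i). Thus (\ref{hyp}) holds given the key, where $\mathcal F$ consists of the at most $4L$ laws of an $m$-letter window of the body given the key and the position modulo $4L$.

Next let $\mathcal D=\{U_{-d}:m\leq d<m+L\}$, and do not condition on the key. These words and $U_0$ lie in an interval of length less than $3L$, and hence in four consecutive frames. By Critical Observation~\ref{co}(ii), the cells of these frames are i.i.d.\ with law $\bar P$. Let $\mathcal F$ consist of the laws of an $m$-letter window in such a sequence of cells, given the part of its first cell that precedes the window. There are at most $q^\ell=2^{o(m)}$ of these laws. Each is a mixture, over keys and states, of laws $\nu_\sigma$ with $\sigma$ regular. The law of each $U_{-d}$ is a mixture of members of $\mathcal F$. The law of $U_0$, given the earlier letters of the four frames, is a member of $\mathcal F$. So (\ref{hyp}) holds again.

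Averaging (\ref{principle}) over the conditionings and adding the cases proves the lemma. \hfill$\square$

\medskip
\textit{Proof of Proposition~\ref{same}:}
Let $s>0$. Apply Lemma~\ref{long} at $s-\epsilon$ and Lemma~\ref{short} at $s+\epsilon$, and optimize over $\lambda\geq-1$. This gives
\begin{equation}\label{local}
\lim_{\epsilon\downarrow0}\limsup_{m\to\infty}\frac1m\log\mu\Big(\Big|\frac{\log R_m}m-s\Big|<\epsilon\Big)\leq-I(s).
\end{equation}
For $s=0$, (\ref{local}) follows from the two bounds of Lemma~\ref{short} with $\lambda=-1$, because $\Lambda(-1)=\log\sum_xP(x)^2\leq-I(0)$. By Observation~\ref{kac}, $\mu(R_m>2^{sm})\leq q^m2^{-sm}$, so the sequence is exponentially tight. The local bounds and exponential tightness give the upper bound for closed sets~\cite{DZ}.

For the lower bound it suffices to consider a bounded open set $O\subset[0,s]$. The event $\{\frac1m\log R_m\in O\}$ depends only on $X_{1-w}^m$, where $w=\lfloor2^{sm}\rfloor$. Let $j=\lceil\sqrt m\rceil$. By (\ref{length}), $w+m=o(T_j)$. So with probability $\Theta(p_j)=2^{-o(m)}$, the word $X_{1-w}^m$ lies in a body of level $j$ whose switch is off. Given this event, its letters are i.i.d.\ with law $P$. The lower bound now follows from Theorem~\ref{CRthm}. \hfill$\square$

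\section{Proofs of the Lower Bounds}\label{lower}
\textit{Proof of Theorem~\ref{sharp}:}
Write $H=H(P)$, and let $t_j=H+(\log q-H)\{j\sqrt2\}$, where $\{\cdot\}$ is the fractional part. The sequence $t_j$ visits each open subinterval of $(H,\log q)$ with bounded gaps. Let $B_j$ consist of the $\lceil2^{t_j\ell_j}\rceil$ most probable words of length $\ell_j$, with ties broken arbitrarily, and take
$$\ell_j=\lceil j^{1/4}\rceil,\qquad r_j=j,\qquad p_j=2^{-j}\rho_j^{-j}.$$
Take any strictly increasing integers $M_j\geq2jb_j$. Since $\log\rho_j=O(\ell_j)$, conditions (\ref{par1}) and (\ref{par2}) hold. By Lemma~\ref{beta} and Proposition~\ref{same}, the source is $\beta$-mixing and has the recurrence LDP of $P$.

Fix $t\in(H,\log q)$. Apply Theorem~\ref{general}(ii) with $H<s<t$ and $a=I(s)$, and let $s\uparrow t$. This gives $\mu(\imath_n>tn)\leq n^{-I(t)/t+o(1)}$. By Observation~\ref{code}, it remains to prove that $e_n(t)\geq n^{-I(t)/t-o(1)}$.

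\emph{Step 1: choice of the level.} Fix $\delta>0$ with $t+2\delta<\log q$. Let $j=j(n)$ be the least level with $t_j\in[t+\delta,t+2\delta]$ and $tj\ell_j\geq\log n$. The gaps are bounded and $j\ell_j\sim j^{5/4}$, so
\begin{equation}\label{choice}
j\ell\sim\frac{\log n}t,\qquad n\leq2^{tj\ell},\qquad|B|\geq2^{(t+\delta)\ell}.
\end{equation}
The set $B$ contains every word $y\in\A^\ell$ with $P(y)\geq2^{-(t+\delta)\ell}$, since there are at most $|B|$ such words. In particular $P(B)\to1$.

By Cram\'er's theorem~\cite{DZ}, the words with $t\ell<-\log P(y)<(t+\delta)\ell$ have total probability at least $2^{-\ell I(t)-o(\ell)}$. Hence, uniformly in $0\leq\lambda\leq1$,
$$\sum_{y\in B}P(y)^{1-\lambda}\geq2^{\lambda t\ell-\ell I(t)-o(\ell)}.$$
Since $|B|\leq2^{(t+2\delta)\ell+1}$, we get $\log\rho\leq\ell(I(t)+2\delta+o(1))$. With (\ref{choice}), this gives
\begin{equation}\label{weight}
p_j\geq n^{-(I(t)+2\delta)/t-o(1)}.
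\end{equation}

\emph{Step 2: the probability of a word.} By (\ref{length}) and (\ref{choice}), $n=o(T_j)$. So with probability $\Theta(p_j)$, the word $X_1^n$ lies in a body of level $j$ whose switch is on. Condition on this event and on the position, and write $\Pr$ for the conditional law. The estimates below are uniform in the position.

The word $X_1^n$ contains $k$ complete frames, where $k\leq n$ and $kN\ell\sim n$. Let $\Gamma$ be the number of different addresses used in these frames. By (\ref{cipher}), $\Gamma$ is a function of $X_1^n$.

Given the key, the probability of the contents of these frames is the product of the $P$-probabilities of the deciphered cells. Keep one factor for each address and bound the other factors by $1$. The values of a uniform key at different addresses are independent, and each retained factor has mean $P(B)/|B|$. Therefore
\begin{equation}\label{fresh}
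\Pr(X_1^n=x)\leq|B|^{-\Gamma(x)}.
\end{equation}

\emph{Step 3: most addresses are used once.} Consider two frames with the same number modulo $4$. The input cells in $B$ of each frame are i.i.d.\ with law $P(\cdot\mid B)$. Extend the two sequences independently to $y_1^N$ and $\tilde y_1^N$, and let $z_1^N$ and $\tilde z_1^N$ be their images under (\ref{cipher}). Suppose that the two addresses at step $i$ coincide. There are two possibilities.

The first is that $z_h=\tilde z_h$ for all $h<i$. Then $y_h=\tilde y_h$ for all $1\leq h<i$. For large $n$ we have $\max_yP(y\mid B)\leq\frac12$, so this has probability at most $2^{-(i-1)}$.

The second is that, for some $h$, we have $z_h\neq\tilde z_h$ and $z_{h+1}^{h+r}=\tilde z_{h+1}^{h+r}$. At each of the steps $h+1,\dots,h+r$, the two frames then use different addresses, and neither frame has used these addresses before. So each of these $r$ agreements has conditional probability $1/|B|$. Summing over $h$, the second possibility has probability at most $N|B|^{-r}$.

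For $i>j^{3/2}$, the address used at step $i$ of a given frame is therefore shared with another of the $k$ frames with probability at most
$$n\big(2^{1-j^{3/2}}+N|B|^{-j}\big)\leq2^{tj\ell+1-j^{3/2}}+j^22^{-\delta j\ell}=o(1).$$
A frame has $NP(B)$ cells in $B$ on average, and $N=j^2$. Hence
$$\E\Gamma\geq k\big(NP(B)-j^{3/2}-o(N)\big)=(1-o(1))kN .$$
Since $\Gamma\leq kN$, it follows that $\Gamma/(kN)\to1$ in probability.

By (\ref{choice}), we thus have $|B|^{-\Gamma}\leq2^{-(t+\delta/2)n}$ with probability $1-o(1)$. By (\ref{fresh}), every set $S$ of at most $2^{tn}$ words then satisfies
$$\Pr(X_1^n\in S)\leq o(1)+2^{-\delta n/2},$$
uniformly in $S$. Hence $e_n(t)\geq cp_j$ for some $c>0$ and all large $n$. Use (\ref{weight}) and let $\delta\downarrow0$. \hfill$\square$

\medskip
\textit{Proof of Theorem~\ref{mixing}(ii):}
Let $\theta(x)=\max_{d\leq2^x}\log(1/\gamma(d))$. Then $\theta\geq0$ and $\theta(x)=o(x)$. Choose nondecreasing integers $\kappa_j\geq2$ that tend to infinity so slowly that $\theta(\kappa_j^2j^2)=o(j^2)$. Take
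$$\ell_j=1,\qquad r_j=0,\qquad B_j=\A,\qquad M_j=\kappa_jj^2,\qquad p_j=2^{-j-\theta(\kappa_j^2j^2)}.$$
Here $b_j=O(j^2)$, so (\ref{par1}) and (\ref{par2}) hold. The source is therefore $\beta$-mixing and has the recurrence LDP of $P$.

Let $j=\lceil\sqrt n\rceil$. With probability $\Theta(p_j)=2^{-o(n)}$, the word $X_1^n$ lies in a body of level $j$ whose switch is on. It then meets at most two frames, so it is conditionally uniform on $\A^n$ by Critical Observation~\ref{co}(ii). Hence $e_n(t)\geq2^{-o(n)}$ for $t<\log q$.

It remains to bound $\E[\xi;\xi>d^{1/8}]$ in Lemma~\ref{beta}. The cycles without a body contribute $O(d^{-1/4})$, because their length has an exponential tail. By (\ref{length}), the cycles with a body of level $j$ have length $2^{O(M_j)}$ and contribute $O(p_j)$ to $\E\xi$. Suppose that $d$ is large and that this length exceeds $d^{1/8}$. Then $j$ is large, and $\log d=O(\kappa_jj^2)$ is at most $\kappa_j^2j^2$. So $p_j\leq2^{-j}\gamma(d)$. Summing over these levels gives
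$$\beta(d)=O(\gamma(d))+O(d^{-1/4})=O(\gamma(d)).$$
This completes the proof. \hfill$\square$

\medskip
\textit{Proof of Corollary~\ref{moments}:}
Since $\E R_n\leq q^n$ and $\lambda<1$, the moment condition in Varadhan's lemma~\cite[Theorem 4.3.1]{DZ} holds. So the first limit is $\sup_s[\lambda s-I(s)]$. By (\ref{rate}) this equals $\Lambda(\lambda)$, and the supremum is attained at $s=\Lambda'(\lambda)$.

The strict inequality holds because $\Lambda$ is strictly convex, $\Lambda(0)=0$ and $\Lambda(1)=\log q$. Finally, for $H(P)<t<\log q$,
$$q^{\lambda n}\geq\sum_u\mu(u)^{1-\lambda}\geq2^{\lambda tn}\mu(\imath_n>tn)\geq2^{\lambda tn-o(n)}.$$
Let $t\uparrow\log q$. \hfill$\square$

\section{Conclusion}\label{conclusion}
The converse asked about in~\cite{JB} is false. The recurrence times of a $\beta$-mixing binary source can have exactly the LDP of a biased coin, while every sequence of block codes of fixed rate below one bit has error exponent zero. The rate function $I$ guarantees the error probability $n^{-I(t)/t+o(1)}$ at rates $t\in(H(P),\log q)$, and in general nothing smaller. For sources of positive entropy, the converse becomes true under a polynomial $\beta$-mixing rate and under no slower one.

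Theorem~\ref{general} applies to all stationary finite alphabet sources, but we have proved its sharpness only for the rate functions of non-uniform i.i.d.\ sources. We do not know whether it is sharp for every rate function that recurrence times can have. We also do not know whether $\beta$-mixing can be replaced by strong mixing in Theorem~\ref{mixing}(i).

\section*{Appendix}
For $d\geq1$, the coefficient $\beta(d)$ is the total variation distance between the joint law of $(X_{-\infty}^0,X_d^\infty)$ and the product of its two marginals. Here the total variation distance is the largest difference between the probabilities of an event. A source is $\beta$-mixing, or weak Bernoulli, if $\beta(d)\to0$. Such a source is ergodic.

\medskip
\textit{Proof of Lemma~\ref{beta}:}
We use a standard coupling of renewal processes~\cite{Lindvall}. Let $S_k$ be the sum of $k$ independent cycle lengths. Condition on which of them lie in $\{1,2\}$, say $V$ of them, and on the values of the others. Then $S_k$ is a translate of a binomial variable with $V$ trials and a fixed parameter in $(0,1)$. The total variation distance between such a variable and its translate by one is $O((V+1)^{-1/2})$. Averaging over $V$, the distance between the laws of $S_k$ and $S_k+1$ is $O(k^{-1/2})$.

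Let $D$ be the first time $i\geq0$ at which a cycle ends. Then $\mu(D>x)\leq\E[\xi;\xi>x]$. Run two independent copies $X$ and $X'$ of the source up to their times $D$ and $D'$. If one of these times exceeds $d^{1/8}$, continue the copies independently.

Otherwise put $k=\lceil d^{3/4}\rceil$, and couple the next $k$ cycles of the two copies so that $D+S_k=D'+S_k'$ except with probability $O(d^{1/8}k^{-1/2})=O(d^{-1/4})$. After these $k$ cycles, use the same cycles in both copies. By Markov's inequality, $D+S_k\geq d$ with probability $O(k/d)=O(d^{-1/4})$.

Given both initial parts, the later cycles of each copy are i.i.d.\ with the correct law. So $X'$ is independent of $X_{-\infty}^0$, and $\beta(d)$ is at most the probability that $X$ and $X'$ differ at some time $i\geq d$. This probability is at most $2\E[\xi;\xi>d^{1/8}]+O(d^{-1/4})$. \hfill$\square$

\end{document}
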